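# Equality of copulas in the presence of ties: when testing becomes as hard as estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether $K\ge2$ possibly paired populations share a copula when their unknown margins may have atoms. Against $s$-smooth alternatives in dimension $p$, with atoms of size at most $\delta$, we obtain the separation rate
$$\max\big\{n^{-2s/(4s+p)},\ \min(\delta^{s/(s+1)},\,n^{-s/(2s+p)})\big\}.$$
Ties therefore move the problem from the nonparametric testing rate to the estimation rate. The rate is minimax up to logarithms for rounded data, and for two samples with unrestricted margins when $s\le p/2$. Away from the estimation regime it is minimax up to constants, for every $K$ and unrestricted margins, and it is attained by a rank test whose level holds at every sample size for all margins and copulas. For ordinal tables, testing is again as hard as estimation up to logarithms. We also show that, with ties, no comparison of fewer than $K$ populations at a time can settle the question.

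## 1. Introduction and motivations

Copulas allow dependence to be compared across populations with different margins, such as insurance portfolios, cohorts or species. The theory of such comparisons assumes continuous margins. The data, however, are often counts, ordinal scores or rounded measurements.

In the one-sample case, the consequences of ties are well documented [8], and several procedures have been adapted to them [9, 12]. For continuous margins, Gayraud and Tribouley [7] found minimax rates of goodness-of-fit testing and discussed the two-sample analogue.

In the two-sample case, tests have been based on empirical copulas [18], randomization [19], Bernstein polynomials [14] and pattern frequencies [3]. For $K>2$, Quessy [17] gave a general framework. Ngounou Bakam and Pommeret [15] constructed a data-driven smooth test that compares Legendre coefficients pair by pair, allows paired samples, and needs no regularity of the common copula. These works concern continuous margins. Yet the first application in [15] is to the Iris data, in which more than half of the Setosa petal widths equal 0.2 cm.

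A law with atoms has a whole set of copulas, and the question becomes whether $K$ such sets intersect. Breaking ties at random answers a different question, because it compares multilinear copulas, which depend on the margins. To our knowledge, no minimax theory exists for the hypothesis of a common copula with ties.

This paper determines the cost of ties. Let $\delta$ bound the size of the marginal atoms. For Lipschitz bivariate alternatives and $K=2$, our main result, Theorem 4, gives the following rates up to logarithms.

| Largest atom | Smallest detectable distance from the null |
|---|---|
| $\delta\le n^{-2/3}$ | $n^{-1/3}$, the testing rate |
| $n^{-2/3}\le\delta\le n^{-1/2}$ | $\delta^{1/2}$ |
| $\delta\ge n^{-1/2}$ | $n^{-1/4}$, the estimation rate |

The distance is the total variation between the *observed* laws and the null hypothesis. The loss is therefore statistical and is not a lack of identifiability. It occurs even with known margins, when two uniform scales are rounded on lattices that differ by half a step.

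The rate $n^{-2s/(4s+p)}$ and its lower bound go back to Ingster [10]; see [2] for two samples. Inequality constraints are known to make testing almost as hard as estimation in other models [11, 1], and we use the moment matching method of [13, 11]. One of our upper bounds uses a minimum distance idea of Yatracos [22]. Bugni and Canay [4] study permutation tests of compatibility with a given restriction, whereas here the restriction depends on the unknown margins. The new ingredients are:

- a smooth family of alternatives generated by a signed copula;
- a four-point symmetry argument that calibrates a quadratic rank statistic under ties;
- a coarsening inequality that reduces arbitrary margins to finite tables.

Section 2 states the null hypothesis. Sections 3 and 4 construct the tests for two and for $K$ samples. Section 5 gives the minimax rates and Section 6 concludes. The proofs are in Appendix A.

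## 2. Notation and null hypotheses

Fix $K,p\ge2$. Let $X^{(\ell)}\in\mathbb R^p$ have law $P_\ell$ and marginal distribution functions $F^{(\ell)}=(F^{(\ell)}_1,\dots,F^{(\ell)}_p)$. Write $P=(P_1,\dots,P_K)$. We observe $n$ iid units, each a copy of $(X^{(1)},\dots,X^{(K)})$. The dependence within a unit is arbitrary, so paired and independent samples are both covered.

For a copula $C$ and $U\sim C$, let $C\circ F^{(\ell)}$ be the law of $\big((F_r^{(\ell)})^{-1}(U_r)\big)_{r\le p}$. Sklar's formula holds for $C$ and $P_\ell$ exactly when $P_\ell=C\circ F^{(\ell)}$. We test
$$H_0:\quad\text{there is a copula } C \text{ with } P_\ell=C\circ F^{(\ell)}\text{ for all }\ell .$$
For continuous margins this is the hypothesis of [15]. As there, no regularity is imposed on $C$.

Let $\|\cdot\|$ be the total variation norm, which is the $L^1$ norm for densities. Put
$$D(P)=\inf\Big\{\sum_\ell\|P_\ell-P^0_\ell\|:\ P^0\text{ satisfies }H_0\Big\}.$$
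The margins of $P^0$ are free. Define $D_\infty(P)$ in the same way, using the supremum distance between joint distribution functions.

A random vector is *comonotone* if it is concentrated on a set that is totally ordered for the coordinatewise order. The equivalence of (a) and (b) below is essentially known [16].

**Proposition 1.** *The following are equivalent:*

*(a) $H_0$ holds;*

*(b) $P_1,\dots,P_K$ have a coupling in which $(X_r^{(1)},\dots,X_r^{(K)})$ is comonotone for every $r$;*

*(c) $D(P)=0$;*

*(d) $D_\infty(P)=0$.*

For two binary vectors with $\mathbb E X_r^{(1)}\le \mathbb EX_r^{(2)}$ for all $r$, condition (b) is multivariate stochastic dominance [20]. Ties thus turn a hypothesis of equality into a system of inequalities.

Fix $s\ge1/2$ and $M>0$, and put $s_1=\min(s,1)$. Let $\|\cdot\|_{C^s}$ be the usual Hölder norm, with Lipschitz derivatives of order $s-1$ when $s$ is an integer. Under the alternative only, we assume:

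**(A)** Each $P_\ell$ has a copula with a density $c_\ell$ such that $\|c_\ell-1\|_{C^s}\le M$.

We consider three classes of margins. The $Kp$ margins may all be different.

- $\mathcal F_\delta$, for $0\le\delta\le1$, consists of all margins whose atoms have mass at most $\delta$. Thus $\mathcal F_1$ is unrestricted.
- $\mathcal R_k$ describes rounded data. Each margin is the law of $\lceil kZ+a\rceil$, where $a\in[0,1)$ and $Z$ has a density $f$ on $[0,1]$ with $\|f-1\|_{C^s}\le M$. Both $a$ and $f$ are unknown. In $\mathcal R_\infty$, $Z$ is not rounded.
- $\mathcal T_k$ consists of all margins on $\{1,\dots,k\}$.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. For a class $\mathcal F$, the *separation rate* $\varepsilon_n(\mathcal F)$ is the infimum of the $\varepsilon$ for which some test has, for all margins in $\mathcal F$ and all pairings,

- rejection probability at most $\alpha$ under $H_0$;
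- rejection probability at least $1-\beta$ whenever (A) holds and $D(P)\ge\varepsilon$.

Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$, and those denoted by $\kappa$, depend only on $K,p,s,M,\alpha,\beta$.

## 3. Two-sample case

Let $K=2$. A *batch* consists of $p+1$ disjoint groups of $N$ observations from one population: an evaluation group, and one reference group for each coordinate.

For an observation $X_i$ of the evaluation group, let $\widehat U_{i,r}$ be the proportion of the $r$th reference group whose $r$th coordinate is below $X_{i,r}$. Ties are broken by independent uniform labels attached to all coordinates of all observations. Let $\widehat\mu$ be the empirical measure of $\widehat U_1,\dots,\widehat U_N$. The *tie fraction* of the batch is the maximum, over $i$ and $r$, of the proportion of the $r$th reference group whose $r$th coordinate equals $X_{i,r}$.

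Take two batches from each population, all on disjoint units. They give measures $\widehat\mu_1,\widehat\mu_1'$ and $\widehat\mu_2,\widehat\mu_2'$. Let $t$ be the largest of the four tie fractions.

Fix a smooth even probability density $g$ supported in $[-1,1]^p$. Put $g_h=h^{-p}g(\cdot/h)$, $w=g*g$ and $\kappa_w=\sup_x\sum_{r,r'}|\partial_r\partial_{r'}w(x)|$. The statistic and its penalty are
$$T_h=\big\langle g_h*(\widehat\mu_1-\widehat\mu_2),\ g_h*(\widehat\mu'_1-\widehat\mu'_2)\big\rangle_{L^2(\mathbb R^p)},$$
$$\Pi_h=\frac{\kappa_w t^2}{h^{p+2}}\ \big[(\widehat\mu_1+\widehat\mu_2)\otimes(\widehat\mu_1'+\widehat\mu_2')\big]\{(x,y):|x-y|_\infty\le2h+2t\}.$$
The penalty vanishes when there are no ties.

Let $\mathcal H$ be a finite subset of $\{2^{-j}:j\ge2\}$, and set
$$B=\Big\lceil128\log\frac{|\mathcal H|}{\min(\alpha,\beta)}\Big\rceil,\qquad N=\Big\lfloor\frac{n}{4(p+1)B}\Big\rfloor .$$
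Repeat the construction $B$ times on disjoint units. Reject $H_0$ if, for some $h\in\mathcal H$, the inequality $T_h>\Pi_h$ holds in at least $7B/8$ repetitions. If $N=0$, do not reject.

**Theorem 1.** *Under $H_0$, for all margins, every common copula and every pairing, $\mathbb P(T_h>\Pi_h)\le3/4$. The test has level at most $\alpha$ for every $n$.*

**Theorem 2.** *Assume (A), with margins in $\mathcal F_\delta$. Let $h\in\mathcal H$ satisfy $h\ge\max(N^{-2/(4s+p)},\delta^{1/(s+1)})$. There is a constant $\kappa$ such that the test has power at least $1-\beta$ whenever $\|c_1-c_2\|_2\ge\kappa h^s$.*

**Remark 1.** With $\mathcal H=\{2^{-j}:2\le j\le\log_2n\}$, the test does not use $s$, $M$ or $\delta$. The price is that $N\asymp n/\log\log n$.

For large ties we shall use a different test, designed for finite tables. The next result shows that little is lost by reducing arbitrary margins to that case.

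**Proposition 2.** *Let $K=2$ and assume (A). For each margin, partition $\mathbb R$ into finitely many intervals, each of which is a single point or has probability at most $\eta\in(0,1]$. Let $P^{\rm c}$ be the pair of laws of the interval labels. Then*
$$D(P)\lesssim D(P^{\rm c})+\eta^{s_1/(1+s_1)} .$$

## 4. $K$-sample case

Apply the test of Section 3 at level $\alpha/K$ to each pair $(1,\ell)$, with the smallest bandwidth allowed by Theorem 2. Since $D(P)\le\sum_\ell\|c_\ell-c_1\|_1$, we obtain, for every $K$,
$$\varepsilon_n(\mathcal F_\delta)\lesssim n^{-2s/(4s+p)}+\delta^{s/(s+1)}.\tag{1}$$
If no bandwidth is allowed, (1) is trivial because $D\le2K$.

For continuous margins, $H_0$ is the intersection of the pairwise hypotheses, and the second selection step of [15] relies on this. With ties it fails in the strongest possible way.

**Proposition 3.** *For every $K\ge2$ there are $K$ probability tables of size $2\times3$ such that any $K-1$ of them share a copula, while all $K$ do not.*

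Against this alternative, a union of valid tests on proper subfamilies has power at most the sum of their levels. A joint test has no such defect.

**Proposition 4.** *Let $\widehat P$ denote the empirical laws. For a suitable $\kappa$, the test rejecting when $D_\infty(\widehat P)>\kappa/\sqrt n$ has level at most $\alpha$ for all margins. Its power tends to one whenever $H_0$ is false.*

We now give a joint test with a guarantee in total variation. Write
$$e_n=n^{-s/(2s+p)} .$$
For $\mathcal F\subset\mathcal T_k$, let $H(\mathcal F,\varepsilon)$ be the logarithm of the size of a smallest $\varepsilon$-net of $\mathcal F$, with centres in $\mathcal T_k$, for the distance
$$d(F,F')=\sum_{\ell,r}\sum_{i=1}^k|F_r^{(\ell)}(i)-F_r'^{(\ell)}(i)| .$$

**Theorem 3.** *For every $K$, every $k$ and every $\mathcal F\subset\mathcal T_k$,*
$$\varepsilon_n(\mathcal F)\lesssim e_n+\sqrt{H(\mathcal F,e_n)/n}.$$
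*In particular, $\varepsilon_n(\mathcal T_k)\lesssim e_n+\sqrt{k\log(2nk)/n}$.*

## 5. Alternative hypotheses

The number $e_n$ is the rate for *estimating* an $s$-smooth density. Our main result shows that it governs testing as soon as atoms of size
$$\delta_n=n^{-(s+1)/(2s+p)}$$
are allowed. Put
$$r_n(\delta)=\max\big\{n^{-2s/(4s+p)},\ \min(\delta^{s/(s+1)},e_n)\big\}.$$

**Theorem 4.** *Let $K,p\ge2$, $s\ge1/2$, $n\ge3$ and $0\le\delta\le1$.*

*(i) For rounded data,*
$$\frac{r_n(\delta)}{\log^2n}\lesssim\sup_{1/\delta\le k\le\infty}\varepsilon_n(\mathcal R_k)\lesssim r_n(\delta).$$

*(ii) For arbitrary margins, $\varepsilon_n(\mathcal F_\delta)\gtrsim r_n(\delta)/\log^2n$. Conversely, $\varepsilon_n(\mathcal F_\delta)\lesssim r_n(\delta)$ if $\delta\le\delta_n$, or if $K=2$ and $s<p/2$. For $K=2$ and $s=p/2$, this upper bound holds with an extra factor $(\log n)^{1/4}$.*

*(iii) If $\delta\le n^{-\gamma}\delta_n$ for a fixed $\gamma>0$, both rates are $\asymp r_n(\delta)$, with constants that also depend on $\gamma$.*

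*The lower bounds hold for independent samples with known margins.*

For $p=2$ we have $\delta_n=n^{-1/2}$ for every $s$. In every dimension, ties leave the rate unchanged as long as $\delta\lesssim n^{-2(s+1)/(4s+p)}$.

The same phenomenon occurs for ordinal data without smoothness. Define $\varepsilon_n^{\rm tab}(k)$ like $\varepsilon_n(\mathcal T_k)$, but without assumption (A).

**Theorem 5.** *There is a constant $k_0$ such that, for all $k\ge k_0$ and all $n$,*
$$\frac{\min(1,\sqrt{k^p/n})}{\log^2k}\lesssim\varepsilon_n^{\rm tab}(k)\lesssim\min(1,\sqrt{k^p/n}).$$

By comparison, when $n\ge k^p$, equality of two such *tables* can be tested at rate $k^{p/4}/\sqrt n$ [5]. Testing that they share a copula needs about $k^{p/2}$ times as many observations, up to logarithms.

## 6. Conclusion

With ties, equality of copulas remains testable for all margins, but it is no longer a pairwise property. Small ties are handled optimally by a penalized smooth rank statistic. Once ties reach the size $\delta_n$, testing is as hard as estimating the copula densities, up to logarithms.

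Two questions remain open. The first is the exact logarithmic factor in the estimation regime. The second is the matching upper bound for unrestricted margins with $\delta>\delta_n$, when $K\ge3$ or $s>p/2$. Our results concern rates: the constants have not been tuned, and the test of Theorem 3 is not computationally efficient.

## References

1. Aliakbarpour, M., Gouleakis, T., Peebles, J., Rubinfeld, R. and Yodpinyanee, A. (2019). Towards testing monotonicity of distributions over general posets. *COLT*.
2. Arias-Castro, E., Pelletier, B. and Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Stat.* 30.
3. Baringhaus, L. and Grübel, R. (2026). Pattern-based tests for two-dimensional copulas. arXiv:2605.13710.
4. Bugni, F. A. and Canay, I. A. (2026). Permutation tests for compatibility. arXiv:2612.27481.
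5. Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.
6. Dhaene, J., Denuit, M., Goovaerts, M., Kaas, R. and Vyncke, D. (2002). The concept of comonotonicity in actuarial science and finance: theory. *Insurance Math. Econom.* 31.
7. Gayraud, G. and Tribouley, K. (2009). A test of goodness-of-fit for the copula densities. arXiv:0902.4842.
8. Genest, C. and Nešlehová, J. (2007). A primer on copulas for count data. *ASTIN Bull.* 37.
9. Genest, C., Nešlehová, J. and Rémillard, B. (2014). On the empirical multilinear copula process for count data. *Bernoulli* 20.
10. Ingster, Yu. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.
11. Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.* 30.
12. Kojadinovic, I. (2017). Some copula inference procedures adapted to the presence of ties. *Comput. Statist. Data Anal.* 112.
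13. Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
14. Lyu, G. and Belalia, M. (2023). Testing the equality of the copulas of two multivariate populations with Bernstein polynomials. arXiv:2303.02510.
15. Ngounou Bakam, Y. I. and Pommeret, D. (2021). Smooth test for equality of copulas. arXiv:2112.05623.
16. Puccetti, G. and Scarsini, M. (2010). Multivariate comonotonicity. *J. Multivariate Anal.* 101.
17. Quessy, J.-F. (2016). A general framework for testing homogeneity hypotheses about copulas. *Electron. J. Stat.* 10.
18. Rémillard, B. and Scaillet, O. (2009). Testing for equality between two copulas. *J. Multivariate Anal.* 100.
19. Seo, J. (2018). Randomization tests for equality in dependence structure. arXiv:1811.02105.
20. Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.
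21. van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
22. Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

## Appendix A: Proofs

We repeatedly use the fact that nondecreasing maps of the coordinates preserve every copula of a law. They therefore preserve both $H_0$ and (A).

### Proof of Proposition 1

Using the same $U\sim C$ for all populations shows that (a) implies (b). Conversely, a comonotone vector has the law of its quantile functions evaluated at a single uniform variable [6]. On an extended probability space there are thus uniform variables $U_r$ with $X_r^{(\ell)}=(F_r^{(\ell)})^{-1}(U_r)$ for all $\ell$. The law of $(U_1,\dots,U_p)$ is a common copula.

Clearly (a) implies (c), and (c) implies (d). Under (d), take null tuples whose distribution functions converge uniformly to those of $P$. Their common copulas are uniformly Lipschitz, so a subsequence converges uniformly to a copula. Passing to the limit in Sklar's formula gives (a). ∎

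### Proof of Theorem 1

Represent every observation used in the four batches as the quantile transform of a latent vector with law $C$. These latent vectors are iid.

Let $U_i^*$ and $\mu^*$ be the analogues of $\widehat U_i$ and $\widehat\mu$ computed from the latent vectors. Both $U^*_{i,r}$ and $\widehat U_{i,r}$ lie between the proportions of reference values $<X_{i,r}$ and $\le X_{i,r}$. Hence $|U_i^*-\widehat U_i|_\infty\le t$.

Put $S=g_h*(\mu_1^*-\mu_2^*)$ and $E=g_h*(\widehat\mu_1-\widehat\mu_2)-S$. Define $S'$ and $E'$ from the primed batches. With $w_h=g_h*g_h$, the product $\langle E,E'\rangle$ is $N^{-2}$ times a signed sum of terms
$$w_h(x-y)-w_h(x^*-y)-w_h(x-y^*)+w_h(x^*-y^*).$$
There is one term for each unprimed pseudo-observation $x$ and each primed one $y$, and $x^*,y^*$ are their latent versions. Each term vanishes unless $|x-y|_\infty\le2h+2t$, and is at most $\kappa_wt^2h^{-p-2}$ in absolute value. Thus $\langle E,E'\rangle\le\Pi_h$, and $T_h>\Pi_h$ implies
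$$\Phi(S,E;S',E'):=\langle S,S'\rangle+\langle S,E'\rangle+\langle E,S'\rangle>0 .$$

Since $\mu_1^*$ and $\mu_2^*$ are iid, $S$ and $-S$ have the same law. We can therefore construct $\bar E$ such that $(-S,\bar E)$ has the law of $(S,E)$. Construct $\bar E'$ in the same way, keeping primed and unprimed variables independent. The four variables
$$\Phi(S,E;S',E'),\quad\Phi(-S,\bar E;S',E'),\quad\Phi(S,E;-S',\bar E'),\quad\Phi(-S,\bar E;-S',\bar E')$$
have the same law, and their sum is identically zero. At most three of them are positive, so $\mathbb P(\Phi>0)\le3/4$.

By Hoeffding's inequality, the level is at most $|\mathcal H|e^{-B/32}\le\alpha$. ∎

### Proof of Theorem 2

It suffices to show that $\mathbb P(T_h>\Pi_h)\ge15/16$. Hoeffding's inequality then bounds the error probability by $e^{-B/128}\le\beta$.

Since $4s+p\ge4$ and $p\ge2$, the condition on $h$ gives $Nh\ge1$ and
$$\delta^{2s_1}+N^{-s_1}+\frac1{Nh}+\frac1{Nh^{p/2}}\lesssim h^{2s},\qquad\delta+\frac{\log N}N\lesssim h^{s+1}.\tag{2}$$

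*Step 1: one batch.* Let $c$ be the copula density and $\xi_r$ the tie-breaking labels. Put
$$V_r=F_r(X_r-)+\xi_r\{F_r(X_r)-F_r(X_r-)\}.$$
The vector $V$ has uniform margins and almost surely reproduces the tie-broken order. Its density $\tilde c$ is obtained by averaging $c$ over the intervals that correspond to atoms. Hence $\tilde c\le M+1$ and $\|\tilde c-c\|_\infty\lesssim\delta^{s_1}$.

We have $\widehat U_{i,r}=G_r(V_{i,r})$, where $G_1,\dots,G_p$ are independent uniform empirical distribution functions. Given these functions, the $\widehat U_i$ are iid with some law $\bar\mu$.

Let $\nu_r$ be the image of Lebesgue measure under $G_r$. It puts Dirichlet$(1,\dots,1)$ weights on $\{0,1/N,\dots,1\}$. With $\nu=\otimes_r\nu_r$ we have $\bar\mu\le(M+1)\nu$. By the moments of the beta distribution,
$$\mathbb E\,\nu_r(J)^j\lesssim h^j\quad\text{for } j\le4\text{ and intervals $J$ of length}\lesssim h.\tag{3}$$

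Fix $x$ and put $f(y)=g_h(x-y)c(y)$. Then
$$\Big|g_h*\bar\mu(x)-\int f\,d\nu\Big|\lesssim\big(\delta^{s_1}+\max_r\|G_r-\mathrm{id}\|_\infty^{s_1}\big)\,g_h*\nu(x).$$
By (3), Cauchy–Schwarz and the Dvoretzky–Kiefer–Wolfowitz inequality, the right side has second moment $\lesssim\delta^{2s_1}+N^{-s_1}$.

The expectation of $\int f\,d\nu$ is a Riemann sum for $g_h*c(x)$, with error $\lesssim(Nh)^{-1}+N^{-s_1}$. For its variance, integrate $f$ against all the factors of $\nu$ except $\nu_r$, and call the result $f_r$. This function is supported in an interval of length $2h$, and $\mathbb Ef_r(y)^2\lesssim h^{-2}$ by (3). The conditional variance of $\int f_r\,d\nu_r$ is at most $(N+2)^{-1}$ times the lattice average of $f_r^2$. The Efron–Stein inequality gives $\operatorname{Var}\int f\,d\nu\lesssim(Nh)^{-1}$.

Integrating over $x$ and using (2), we get
$$\mathbb E\|g_h*(\bar\mu-c)\|_2^2\lesssim h^{2s}.\tag{4}$$

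Let $Z=g_h*(\widehat\mu-\bar\mu)$. For a fixed $\psi\in L^2$, conditional independence, Jensen's inequality and (3) give
$$\mathbb E\langle\psi,Z\rangle^2\le\frac1N\int\psi^2\,\mathbb E(g_h*\bar\mu)\lesssim\frac{\|\psi\|_2^2}N,\qquad\mathbb E\|Z\|_2^2\lesssim\frac1{Nh^p}.\tag{5}$$

*Step 2: the statistic.* Put $\Delta=g_h*(c_1-c_2)$. Write $T_h=\langle\Delta+R+Z,\Delta+R'+Z'\rangle$, where $R,R'$ are differences of terms bounded in (4), and $Z,Z'$ are differences of terms bounded in (5). Primed and unprimed variables are independent. In particular $\mathbb E\langle Z,Z'\rangle^2\lesssim N^{-2}h^{-p}$. Expanding the product and using (2) gives
$$\mathbb E\big|T_h-\|\Delta\|_2^2\big|\lesssim h^s(\|\Delta\|_2+h^s).$$
So $T_h\ge\|\Delta\|_2^2/2-\kappa h^{2s}$ with probability at least $31/32$, for a suitable $\kappa$.

*Step 3: the penalty.* Each of the $4pN$ tie counts is stochastically dominated by a Binomial$(N,\delta)$ variable. Chernoff's bound and (2) give $t\lesssim h^{s+1}$ with probability at least $63/64$. By (3), the expected proportion of pairs at distance $\lesssim h$ is $\lesssim h^p$. Hence $\Pi_h\lesssim h^{2s}$ with probability at least $31/32$.

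*Step 4: the signal.* Partition $[0,1]^p$ into cubes of side $4h$. On each cube, $c_1-c_2$ is within $O(h^s)$ of a polynomial $\pi$ of degree less than $s$. On the concentric cube of side $2h$, $\Delta$ is within $O(h^s)$ of $g_h*\pi$.

Convolution with $g$ preserves the top homogeneous part of a polynomial, so it is injective on polynomials. By equivalence of norms and scaling, the $L^2$ norm of $\pi$ on the large cube is $\lesssim$ that of $g_h*\pi$ on the small one. Summing over the cubes gives
$$\|c_1-c_2\|_2\lesssim\|\Delta\|_2+h^s .$$
Steps 2–4 prove the claim when the constant in the theorem is large enough. ∎

### Proof of Proposition 2

Call the intervals of the partitions *classes*, and call a class *merged* if it is not a single point. For a finite measure $\pi$ on pairs $(X,Y)\in\mathbb R^p\times\mathbb R^p$, with marginals $\pi_X$ and $\pi_Y$, put
$$e(\pi)=\|\pi_X-P_1\|+\|\pi_Y-P_2\| .$$

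Take a null pair that nearly attains $D(P^{\rm c})$. After a nondecreasing retraction, it is supported on the labels. Couple it as in Proposition 1(b). Given the labels, draw $X$ from $P_1$ and $Y$ from $P_2$ conditionally on their cells, using any point of a cell of probability zero. This gives a measure $\pi$ with $e(\pi)$ arbitrarily close to $D(P^{\rm c})$, under which the labels of $X_r$ and $Y_r$ are comonotone for every $r$.

Fix $r$ and put $h=\eta^{1/(1+s_1)}\ge\eta$. We construct $\pi'$ with three properties:

1. $(X_r,Y_r)$ is comonotone under $\pi'$;
2. the joint measure of the other coordinates under $\pi'$ is at most that under $\pi$;
3. $e(\pi')\lesssim e(\pi)+\eta/h+h^{s_1}$.

By property 2, comonotonicity in the other coordinates, of labels or of values, is preserved. We can therefore carry out the construction for $r=1,\dots,p$ in turn. The total mass of the final measure differs from one by at most its error $e$. If $e\ge1/2$, the asserted bound is trivial. Otherwise we normalize and apply Proposition 1.

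*Critical classes.* The pairs $(i,j)$ of classes of $(X_r,Y_r)$ with positive mass form a chain $\Gamma$. Call $i$ and $j$ *partners* if $(i,j)\in\Gamma$. A merged class is *critical* if it has at least two partners, or if its only partner is merged and has no other partner. A point of $\Gamma$ is critical if it involves a critical class. We need two facts.

First, the points involving a given critical class are consecutive in $\Gamma$, and the points before them share no class with the points after them. This follows at once from the two cases of the definition.

Second, the values $(X_r,Y_r)$ lying over non-critical points are totally ordered. Indeed, suppose that $x<x'$ and $y>y'$ for two such values. Since $\Gamma$ is a chain, either $x,x'$ or $y,y'$ lie in one class; say $x,x'$. That class is merged and non-critical, so it has a single partner, which contains $y$ and $y'$. This partner is also merged and non-critical, so it has no other partner. Both classes are then critical, a contradiction.

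*Deletion.* Let $[a_i,b_i]$ be the quantile interval of class $i$ under $P_1$, and $[a_j',b_j']$ that of class $j$ under $P_2$. The function $a_i+b_i+a_j'+b_j'$ is nondecreasing along $\Gamma$ and takes values in $[0,4]$. Divide its range into windows of length $h$.

In each window that contains critical points, take the first and the last of them. Choose a critical class of each, and delete all the mass involving these classes. We delete $O(1/h)$ merged classes, whose total $\pi$-mass is $\lesssim\eta/h+e(\pi)$.

The surviving points form runs of consecutive points of $\Gamma$. By the first fact, different runs share no class, so they are strictly ordered in both coordinates. By the second fact, a run without critical points is already comonotone, and we leave it unchanged.

*Resampling.* Any other run lies between two deleted points of a single window. Let $I$ be the union of the $X$-classes from its first to its last, and define $J$ similarly for $Y$. If $I$ extends from class $i$ to a class $i'>i$, its probability is
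$$b_{i'}-a_i\le(b_{i'}-b_i)+(a_{i'}-a_i)\le h .$$
Thus $I$ is a single point or has probability at most $h$, and the same holds for $J$.

On such a run, redraw $(X_r,Y_r)$ independently of the other coordinates. Use the comonotone coupling of the $r$th margins of $P_1$ and $P_2$ conditioned on $I$ and $J$, with a point mass in place of an undefined conditional law. This defines $\pi'$, and properties 1 and 2 hold.

After the deletion, the run is exactly the event $\{X_r\in I\}$. The $X$-marginal is therefore transformed by the Markov kernel $\mathsf K$ that resamples $X_r$ within each such $I$. This kernel contracts total variation. On single points it does nothing, and elsewhere $\mathsf KP_1$ is obtained by averaging $c_1$ in coordinate $r$ over intervals of length at most $h$. Hence $\|\mathsf KP_1-P_1\|\lesssim h^{s_1}$. The same argument applies to $Y$, which proves property 3. ∎

### Proof of Proposition 3

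Divide the unit square into $K+1$ equal rows and $K+1$ equal columns. A bijection from rows to columns defines a copula that is uniform on the corresponding squares. Let $C_1$ send row $j\le K$ to column $j+1$, and row $K+1$ to column $1$. For $2\le\ell\le K$, obtain $C_\ell$ from $C_1$ by exchanging the columns of rows $\ell$ and $K+1$.

Population 1 records whether the column exceeds $1$, and whether the row is $1$, lies in $\{2,\dots,K\}$, or is $K+1$. Its law $P_1$ is taken under $C_2$. It is the same under every $C_\ell$ with $\ell\ge2$.

Population $j\ge2$ records whether the column exceeds $j$, and whether the row is $<j$, $=j$ or $>j$. Its law $P_j$ is taken under $C_1$. Under every $C_\ell$ with $\ell\ne j$, the first $j$ columns are occupied by all the rows $<j$ and by exactly one row $>j$. So $C_\ell$ is a copula of every $P_j$ with $j\ne\ell$.

A common copula of $P_2,\dots,P_K$ gives no mass to column $1$ in rows $2,\dots,K$. The law $P_1$ requires mass $1/(K+1)$ there. ∎

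### Proof of Proposition 4

Lower orthants form a Vapnik–Chervonenkis class. The expected supremum error of an empirical distribution function on $\mathbb R^p$ is therefore $\lesssim n^{-1/2}$, uniformly over all laws [21, Section 2.14]. Hence $\mathbb E|D_\infty(\widehat P)-D_\infty(P)|\lesssim n^{-1/2}$. Markov's inequality and Proposition 1 give both claims. ∎

### Proof of Theorem 3

Put $\varepsilon=e_n$, and equip $K$-tuples with the sum of the total variation norms. Two quantile functions on $\{1,\dots,k\}$ can differ at $u$ only if $u$ lies between the values of the two distribution functions at some $i$. So, for every copula $C$,
$$\|C\circ F^{(\ell)}-C\circ F'^{(\ell)}\|\le2\sum_{r,i}|F_r^{(\ell)}(i)-F_r'^{(\ell)}(i)| .$$

Let $\mathcal F'$ be a smallest $\varepsilon$-net of $\mathcal F$. For $F'\in\mathcal F'$, the set
$$\mathcal N(F')=\{(C\circ F'^{(\ell)})_\ell:\ C\text{ a copula}\}$$
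is convex and compact. Every null tuple with margins in $\mathcal F$ is within $2\varepsilon$ of one of these sets.

A Hölder ball of order $s$ on $[0,1]^p$ has uniform metric entropy $\lesssim\varepsilon^{-p/s}$ [21, Theorem 2.7.1]. Combine an $\varepsilon$-net of the tuples of copulas allowed by (A) with $\mathcal F'$. This gives a set $\mathcal A$ of $K$-tuples of laws that approximates every alternative within $3\varepsilon$, with $\log|\mathcal A|\lesssim\varepsilon^{-p/s}+H(\mathcal F,\varepsilon)$.

For $f=(f_1,\dots,f_K)$, write $Pf=\sum_\ell\int f_\ell\,dP_\ell$. By finite-dimensional duality, for each $P'\in\mathcal A$ and $F'\in\mathcal F'$ there is an $f$ with all $|f_\ell|\le1$ such that
$$(P'-Q)f\ge\operatorname{dist}(P',\mathcal N(F'))\ge D(P')\qquad\text{for all }Q\in\mathcal N(F').$$
Let $\mathcal W$ be the set of these $f$, and put $|Q|_{\mathcal W}=\max_{f\in\mathcal W}|Qf|$. For every alternative $P$ and every null tuple $P^0$, both with margins in $\mathcal F$, it follows that
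$$|P-P^0|_{\mathcal W}\ge D(P)-8\varepsilon .$$

Apply Hoeffding's inequality to the units. With probability at least $1-\min(\alpha,\beta)$,
$$|\widehat P-P|_{\mathcal W}\le\tau:=K\sqrt{\frac2n\log\frac{2|\mathcal W|}{\min(\alpha,\beta)}} .$$
Reject when $\inf_{P^0}|\widehat P-P^0|_{\mathcal W}>\tau$, the infimum being over null tuples with margins in $\mathcal F$. This test has level at most $\alpha$, and power at least $1-\beta$ when $D(P)>8\varepsilon+2\tau$. Since $\varepsilon^{-p/s}=n\varepsilon^2$, the first bound follows.

Rounding the values of the distribution functions gives $H(\mathcal T_k,e_n)\lesssim k\log(2nk)$, which proves the second. ∎

### Proof of Theorem 4: upper bounds

For (i), note that the atoms in $\mathcal R_k$ have mass at most $(M+1)/k$. By (1),
$$\varepsilon_n(\mathcal R_k)\lesssim n^{-2s/(4s+p)}+k^{-s/(s+1)} .$$
It remains to prove that $\varepsilon_n(\mathcal R_k)\lesssim e_n$ when $k\le1/\delta_n=e_n^{-(s+1)/s}$.

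Each margin has the form $i\mapsto\Psi((i-a)/k)$, where $\Psi$ is the distribution function of $Z$ and lies in a Hölder ball of order $s+1$ on $[0,1]$. Approximate $\Psi$ uniformly within a small multiple of $e_n/k$, and $a$ within a small multiple of $e_n$. Then
$$H(\mathcal R_k,e_n)\lesssim(k/e_n)^{1/(s+1)}+\log(2/e_n)\lesssim e_n^{-1/s-1/(s+1)}\le e_n^{-p/s},$$
and Theorem 3 applies.

In (ii) and (iii), the case $\delta\le\delta_n$ follows from (1). Now let $K=2$, with arbitrary margins, and put
$$k=\big\lceil(n/\log n)^{(1+s_1)/(1+3s_1)}\big\rceil\lesssim n^{3/5}.$$
From half of the units, compute the empirical quantiles of orders $1/k,\dots,(k-1)/k$ of each margin. Partition the line into these points and the open intervals that they leave. There are at most $2k$ classes, and each open interval has empirical mass at most $1/k$.

Divide the latent uniform scale into $\lfloor k/2\rfloor$ equal intervals. By Chernoff's bound, with probability tending to one uniformly over the margins, each of them has empirical mass greater than $1/k$. On this event every open class has true probability $\lesssim1/k$.

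Apply the test of Theorem 3 for $\mathcal T_{2k}$, with $\beta/2$ in place of $\beta$, to the labels of the remaining units. Its level is at most $\alpha$ for every partition. By Proposition 2,
$$\varepsilon_n(\mathcal F_1)\lesssim e_n+\sqrt{\frac{k\log n}n}+k^{-s_1/(1+s_1)}\lesssim e_n+\Big(\frac{\log n}n\Big)^{s_1/(1+3s_1)}.$$
Bounded values of $n$ are absorbed in the constant. The last exponent exceeds $s/(2s+p)$ if $s<p/2$, and both equal $1/4$ if $s=p/2$. Together with (1), this proves the upper bounds. ∎

### Proof of Theorem 4: lower bounds

We use independent samples and set $P_\ell=P_1$ for $\ell\ge3$. It is then enough to treat $K=2$.

If the data have law $\mathbb M_0$ under a prior on the null and $\mathbb M_1$ under a prior satisfying (A), a test that separates at distance $\varepsilon$ must satisfy
$$1-\alpha-\beta\le\|\mathbb M_0-\mathbb M_1\|+\mathbb P_{\rm prior}(D<\varepsilon).\tag{6}$$
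We make both terms on the right at most $(1-\alpha-\beta)/3$.

*Step 1: a lower bound for $D$.* Let $P_1$ be uniform on $\{1,\dots,k\}^p$ and put $\rho=1/k$, or let $P_1$ be uniform on $[0,1]^p$ and put $\rho=0$. Let $I_1,\dots,I_m$ be disjoint intervals, each of probability $\lambda$ under every margin of $P_2$. If $\rho>0$, assume that $\lambda$ is a multiple of $\rho$. Write $I_{\mathbf j}=I_{j_1}\times\dots\times I_{j_p}$. We claim that, for every set $\mathcal J$ of multi-indices,
$$(p+1)D(P)\ge\sum_{\mathbf j\in\mathcal J}\big\{P_2(I_{\mathbf j})-(\lambda+\rho)^p\big\}.\tag{7}$$

Take a null pair $P^0$ at distance $e$ from $P$, and realize it as the quantile transforms $X,Y$ of one vector $U$. Fix $r$, and let $F$ be the marginal distribution function of $P_1$. The event $\{Y_r\in I_i\}$ has the form $\{U_r\in A_i\}$, where the $A_i$ are disjoint intervals. We ignore those of length zero.

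Let $x_i$ be the infimum of $X_r$ over the interior of $A_i$. Let $x_i'$ be the least number with $F(x_i')=F(x_i)+\lambda$, or $+\infty$ if there is none. The interval $J_{r,i}=[x_i,x_i']$ has $F$-probability at most $\lambda+\rho$.

Suppose that $\mathbb P(U_r\in A_i,X_r\notin J_{r,i})>0$. By monotonicity, $\{x_i<X_r\le x_i'\}\subset\{U_r\in A_i\}$ almost surely. Hence
$$\mathbb P(U_r\in A_i,X_r\notin J_{r,i})\le\{\mathbb P(Y_r\in I_i)-\lambda\}+\{\lambda-\mathbb P(x_i<X_r\le x_i')\}.$$
For such $i$, the intervals $(x_i,x_i']$ are disjoint and have $F$-probability $\lambda$. The sum over $i$ is therefore at most $e$.

Writing $J_{\mathbf j}=\prod_rJ_{r,j_r}$, we get $P_2^0(\bigcup_{\mathcal J}I_{\mathbf j})\le P_1^0(\bigcup_{\mathcal J}J_{\mathbf j})+pe$. Replacing $P^0$ by $P$ costs at most $e$. This proves (7).

*Step 2: continuous margins.* Fix functions $\chi,\omega\in C^\infty$, bounded by $1$ in absolute value and supported in $[1/16,15/16]$, with
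$$\chi=1\text{ on }[\tfrac2{16},\tfrac5{16}],\quad\int\chi=0,\quad\omega=1\text{ on }[\tfrac2{16},\tfrac3{16}],\quad\omega=-1\text{ on }[\tfrac4{16},\tfrac5{16}].$$
Extend them periodically. Divide the cube into $m^p$ *blocks* of side $h=1/m$. A vector $(\theta_{\mathbf j})$ defines a function $\theta(v)$ that is constant on each block.

Take uniform margins, $c_1=1$ and $c_2(v)=1+\kappa h^s\theta(v)\prod_r\chi(mv_r)$, where the $\theta_{\mathbf j}$ are independent random signs. Assumption (A) holds for a small $\kappa\le1$.

Apply (7) with $\rho=0$ to the intervals $(i-1)h+[2h/16,5h/16]$. It gives $D\gtrsim h^s$ whenever at least a quarter of the signs are positive. The second moment of the likelihood ratio against $c_2=1$ is at most
$$\cosh(nh^{2s+p})^{m^p}\le\exp(n^2h^{4s+p}/2).$$
Taking $m=\lceil m_0n^{2/(4s+p)}\rceil$ with $m_0$ large, (6) gives the lower bound $n^{-2s/(4s+p)}$. This settles the case $\delta<1/n$.

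*Step 3: a signed copula.* Let $q\ge1$ be an integer, $k=16qm$ and $\rho=1/k$. The first population records $\lceil kv_r\rceil$ and the second records $\lceil kv_r+1/2\rceil$, where $v$ is the latent point. Call the corresponding cells in the cube *$X$-cells* and *$Y$-cells*. For $\sigma\in\{-1,1\}^p$, put
$$\varphi_r(v)=\omega(mv_r)\prod_{r'\ne r}\chi(mv_{r'}),\qquad W_\sigma(v)=\prod_r\{1+\sigma_r\theta(v)\varphi_r(v)\},$$
with $W_\sigma=1$ outside the cube. Define
$$c^\theta(v)=2^{-p}\sum_\sigma W_\sigma(v-\rho\sigma/2).$$

Expand the product defining $W_\sigma$ over the subsets of $\{1,\dots,p\}$. After summation over $\sigma$, every nonempty subset contributes finite differences, with step $\rho$, of a smooth function at scale $h$. On a block, $c^\theta-1$ is thus a polynomial of degree at most $p$ in $\theta_{\mathbf j}$. Its coefficients vanish within $h/32$ of the faces of the block and have integral zero. Their derivatives of each fixed order $j\ge0$ are $O(m^j/q)$.

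Consequently, if all $|\theta_{\mathbf j}|\le2$ and $q\ge q_0$, with $q_0$ a large constant, then
$$|c^\theta-1|\le\tfrac12,\qquad\|c^\theta-1\|_{C^s}\lesssim m^s/q.\tag{8}$$
When all the variables except $v_r$ are integrated out, the sum over $\sigma$ removes every nonempty subset other than $\{r\}$. That term vanishes because $\int\chi=0$. So $c^\theta$ is a copula density. Let $P_1$ have copula density $1$ and let $P_2$ have copula density $c^\theta$, with the roundings above.

We show that $H_0$ holds when all $|\theta_{\mathbf j}|\le1$. Split each $X$-cell $A$ into $2^p$ equal subcubes, indexed by their direction $\sigma$ from its centre. Spread the mass $2^{-p}\int_AW_\sigma\ge0$ uniformly on subcube $\sigma$. The resulting measure has the following properties.

- Each $X$-cell has mass $\rho^p$, because $2^{-p}\sum_\sigma W_\sigma=1$.
- The margins are uniform, because $\int\chi=0$.
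- Each $Y$-cell $A'$ has mass $\int_{A'}c^\theta$. Indeed, an interior $A'$ is the union over $\sigma$ of subcube $\sigma$ of the $X$-cell $A'-\rho\sigma/2$. For a boundary cell, both quantities equal its volume.

This measure is therefore a common copula of $P_1$ and $P_2$.

When some $\theta_{\mathbf j}>1$, the same measure is signed, and we can bound $D$ from below. Let $I_i$ consist of the $q+1$ levels of $Y$ that cover $(i-1)h+(3q\rho-\rho/2,\,4q\rho+\rho/2]$. Thus $\lambda=(q+1)\rho$.

On every $X$-cell meeting $I_{\mathbf j}$ we have $\varphi_r(v)=\omega(mv_r)$, so the mass of $I_{\mathbf j}$ factorizes over the coordinates. In each coordinate, the $q$ inner levels of $X$ contribute $q\rho$, and each of the two end levels contributes $\rho(1+\theta_{\mathbf j})/2$. Hence $P_2(I_{\mathbf j})=(\lambda+\theta_{\mathbf j}\rho)^p$, and (7) gives
$$D(P)\gtrsim\frac1{q\,m^p}\sum_{\mathbf j}(\theta_{\mathbf j}-1)_+ .\tag{9}$$

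*Step 4: two priors.* For $L\ge1$, let $z_0,\dots,z_L$ be the extremal points of the Chebyshev polynomial of degree $L$ rescaled to $[0,1]$. Let $l_0,\dots,l_L$ be the values at $-L^{-2}$ of the associated Lagrange basis polynomials. Their sum is $1$ and their signs alternate. Interpolating the Chebyshev polynomial gives
$$\sum_i|l_i|=\cosh\{L\operatorname{arcosh}(1+2L^{-2})\}\le\cosh2<4 .$$

Consider the measure with masses $l_i^+$ at $z_i$, and the measure with masses $l_i^-$ at $z_i$ and mass $1$ at $-L^{-2}$. They have the same moments of orders $0,\dots,L$, and total mass less than $3$. Normalize them to probability laws $\Lambda_0$ and $\Lambda_1$.

For $a\in(0,1]$, put $\theta_{\mathbf j}=1-az_{\mathbf j}$, where the $z_{\mathbf j}$ are iid from $\Lambda_0$ or from $\Lambda_1$. The first prior is supported on $H_0$. Under the second, each $\theta_{\mathbf j}$ equals $1+a/L^2$ with probability at least $1/3$. If $m\ge m_0$ with $m_0$ large, Hoeffding's inequality and (9) give
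$$D(P)\gtrsim\frac a{qL^2}\tag{10}$$
with the prior probability required in (6).

*Step 5: the distance between the mixtures.* The first sample has the same law under both priors. Replace the second by an unrounded sample from $c^\theta$, which can only increase the distance. Every block has probability $h^p$ for all $\theta$. Given the block memberships of the observations, the blocks are independent under both mixtures.

Consider one block, with normalized Lebesgue measure. Let $f_z$ be the restriction of $c^\theta$ to it when $\theta_{\mathbf j}=1-az$. This is a polynomial in $z$ with $\int f_z=1$, and $f_0\ge1/2$. For $R\ge2$ and complex $|z|\le R$,
$$|f_z-f_0|\lesssim b:=aR(1+aR)^{p-1}/q .$$
By Cauchy–Schwarz,
$$\|f_z\|_1\le\Big(1+\int\frac{|f_z-f_0|^2}{f_0}\Big)^{1/2}\le1+\kappa b^2 .$$

Suppose that the block contains $n'$ observations. By Cauchy's integral formula, the coefficient of $z^j$ in $f_z^{\otimes n'}$ has $L^1$ norm at most $R^{-j}(1+\kappa b^2)^{n'}$. The laws $\Lambda_0$ and $\Lambda_1$ live on $[-1,1]$ and share their first $L$ moments. The two mixtures on this block therefore differ by at most $2R^{-L}(1+\kappa b^2)^{n'}$.

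Sum over the blocks and average over $n'\sim\text{Binomial}(n,h^p)$. This gives
$$\|\mathbb M_0-\mathbb M_1\|\le2m^pR^{-L}\exp(\kappa nh^pb^2).\tag{11}$$

Take $R=2$ and $a=\frac12\min(1,q\sqrt{m^p/n})$, so that $nh^pb^2\lesssim1$. Take $L$ to be a large multiple of $\log m$, rounded up. By (6), (10) and (11), for $m\ge m_0$ and $q\ge q_0$, separating the two priors requires
$$\varepsilon\gtrsim\frac{\min(1/q,\sqrt{m^p/n})}{\log^2m}.\tag{12}$$

*Step 6: choice of the parameters.* For $\delta\ge1/n$, take
$$m=\lceil m_0\min(\delta,\delta_n)^{-1/(s+1)}\rceil,\qquad q=\lceil q_0m^s\rceil .$$
For $q_0$ large, (8) gives (A). Also $k\ge1/\delta$, so the margins lie in $\mathcal R_k\cap\mathcal F_\delta$. Finally, $m\lesssim n$ and $\sqrt{m^p/n}\ge m^{-s}$. The bound (12) is thus $\gtrsim\min(\delta^{s/(s+1)},e_n)/\log^2n$. Together with Step 2, this proves the lower bounds in (i) and (ii).

In case (iii), $nh^p/q^2\le nm^{-2s-p}\le n^{-2\gamma}$. Take instead $a=1$ and $R=2n^{\gamma/p}$. Then again $nh^pb^2\lesssim1$, and the bound (11) is small for a constant $L$ depending on $\gamma$. Now (10) gives the lower bound $\delta^{s/(s+1)}$ without logarithms. ∎

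### Proof of Theorem 5

For the lower bound, use (12) with $q=\lceil q_0\rceil$ and $m=\lfloor(k-1)/(16q)\rfloor$. The two populations then have at most $16qm+1\le k$ levels in each coordinate, and $m\ge m_0$ if $k_0$ is large. The derivation of (12) did not use the Hölder bound in (8).

For the upper bound, Cauchy–Schwarz gives $\mathbb E\|\widehat P_\ell-P_\ell\|\le\sqrt{k^p/n}$. Moreover, $|D(\widehat P)-D(P)|\le\sum_\ell\|\widehat P_\ell-P_\ell\|$. Reject when
$$D(\widehat P)>\frac{K}{\min(\alpha,\beta)}\sqrt{k^p/n}.$$
By Markov's inequality, this test has level at most $\alpha$, and power at least $1-\beta$ when $D(P)$ exceeds twice the threshold. The bound $D\le2K$ completes the proof. ∎
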